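# Below the Classical Bound: Distributional Causal Inference under Imperfect Compliance

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit estimation of the local distributional treatment effect in covariate-adaptive experiments with noncompliance. Byambadalai, Hirata, Oka and Yasui (2025) obtain a Gaussian limit with covariance $\Omega$ under rate and entropy conditions, and identify $\Omega$ as the efficiency bound. We construct an estimator that needs neither condition and is asymptotically at least as accurate at every law. When treatment status is deterministic on an unknown open region of covariate values, it is regular and has a smaller covariance $\Omega^*$. We show that $\Omega^*$ is the correct bound: it gives the exact local minimax risk on Hellinger balls of radius between $n^{-1/2}$ and $n^{-1/4}$, while $\Omega$ gives the risk on larger shrinking balls. Although assignment is randomized, attaining this bound requires smoothness. With $d$ covariates and Hölder smoothness $\alpha$, it is attainable uniformly if and only if $\alpha>d$, and pointwise if and only if $\alpha\ge d$.

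## 1 Introduction

When participants in an experiment may ignore their assignment, the assignment identifies causal effects for compliers (Imbens and Angrist, 1994; Abadie, 2002). Byambadalai, Hirata, Oka and Yasui (2025), henceforth BHOY, study the local distributional treatment effect (LDTE) under covariate-adaptive randomization (CAR). Their Theorem 5.2 gives a Gaussian limit with covariance kernel $\Omega$ for a regression-adjusted estimator. It assumes an $o_p(n^{-1/2})$ condition on the nuisance errors and an entropy condition. Their Theorem 5.3 states that no regular estimator improves on $\Omega$.

The same model permits an improvement. Call a covariate value *inert* if nobody there takes the treatment, or everybody does, whatever the assignment. Units who turn out to be ineligible for a program are an example. Inert units contribute noise but no signal. The difficulty is that the inert set is unknown, and discarding compliers changes the estimand. However, the complier share of a region is at most its probability of adhering to either assignment. When that probability is small, the data can certify that it lies well below $n^{-1/2}$.

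We make the following contributions.

1. We give a screened estimator with a functional Gaussian approximation at every law, without rate or entropy conditions. Its asymptotic risk never exceeds that of BHOY's limit, and it can be smaller by an arbitrarily large factor.
2. We find the exact local minimax risk under CAR at every law, on both sides of a transition at radius $n^{-1/4}$. This corrects BHOY's efficiency bound. The two bounds agree when the inert set is null.
3. We determine exactly how much Hölder smoothness is needed to attain the bound, both uniformly and pointwise.

Section 2 discusses earlier work, Section 3 gives the model, and Section 4 defines the estimator. Section 5 states the theorems, Section 6 gives an example, and Section 7 concludes. Proofs and confidence bands are in the Appendix.

## 2 Related Literature

**Distributional treatment effects.** Complier distributions are identified by Imbens and Rubin (1997) and Abadie (2002). Singh and Sun (2019) give bands on a grid with machine-learned nuisances. Since BHOY, Lou et al. (2026) have studied shape-preserving adjustment under CAR. Hirata et al. (2026) treat partially observed outcomes under rate and entropy conditions.

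**Heterogeneous compliance.** Discarding or downweighting unlikely compliers is an established idea. Compliance weighting (Joffe and Brensinger, 2003; Huntington-Klein, 2020; Coussens and Spiess, 2021) generally changes the estimand. Abadie, Gu and Shen (2024) select groups by their first stage. The closest procedures are those of Hazard and Löwe (working paper) and Pashley, Keele and Miratrix (2023), who gain precision for average effects by dropping groups without detectable compliance. Our screen uses a threshold below $n^{-1/2}$ on adherence in a single arm, which makes its bias negligible at every law. We are not aware of earlier versions of the radius transition or the smoothness threshold.

**Regression adjustment under covariate-adaptive randomization.** We use the coupling of Bugni, Canay and Shaikh (2018). The analogue of $\Omega$ for average effects is due to Frölich (2007) and, under CAR, to Jiang et al. (2022). With full compliance, Rafi (2023) attains the bound for the average effect without any smoothness. Theorem 5.4 shows that this is no longer possible under noncompliance.

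**Semiparametric estimation.** The gain is an instance of local overidentification (Chen and Santos, 2018). Ritov and Bickel (1990) showed that information bounds can be unattainable, and our multiscale construction follows their general strategy. The scale $n^{-\alpha/(\alpha+d)}$, below which a Hölder density is hard to distinguish from zero, appears in Patschkowski and Rohde (2016). Our threshold is the point where this scale crosses $n^{-1/2}$.

## 3 Setup and Notation

Let $Z\in\{0,1\}$ be the assignment, $D=D(Z)\in\{0,1\}$ the treatment received, and $Y=Y(D)\in\mathbb R$ the outcome. Write $W=(S,X)$, where the stratum $S$ lies in a fixed finite set $\mathcal S$ and $X\in[0,1]^d$. A coordinatewise transformation reduces $\mathbb R^d$ to this case. We observe $O_i=(W_i,Z_i,D_i,Y_i)$ for $i\le n$.

Let $\mathcal P$ be the set of laws of $(Y(0),Y(1),D(0),D(1),W)$ with
$$D(1)\ge D(0),\qquad B:=\mathbb E[D(1)-D(0)]>0,\qquad p(s):=P(S=s)>0 .$$
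*Group* $(s,z)$ consists of the units with $S_i=s$ and $Z_i=z$. Let $\hat p(s)$ be the sample share of stratum $s$, and $\hat\pi_z(s)$ the share of that stratum assigned to $z$.

**Assumption 3.1.**

(i) The $n$ vectors of potential variables and covariates are i.i.d. from some $P_n\in\mathcal P$.

(ii) Given these vectors, the assignments are drawn by a rule that depends only on $(S_i)_{i\le n}$, and not on $P_n$.

(iii) $\hat\pi_z(s)\to\pi_z(s)\in(0,1)$ in probability.

(iv) $B$ and $p(s)$ stay bounded away from zero along $P_n$.

For a fixed law this is BHOY's setting. Whenever we take a supremum over laws, we require (iii) along every sequence in the class. The target is
$$\beta(y)=P\{Y(1)\le y\mid D(1)>D(0)\}-P\{Y(0)\le y\mid D(1)>D(0)\}.$$

Let $Q$ be the law of $O$ when $Z=z$ is drawn with probability $\pi_z(S)$, independently of everything else given $S$. We use the Hellinger distance $H(P,P')^2=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. Expressions such as $Qf$ integrate over a fresh observation, and $P(E)$ means $P(W\in E)$. Under $Q$, define
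$$\mu_z(y,w)=Q(Y\le y\mid Z=z,W=w),\qquad \eta_z(w)=Q(D=1\mid Z=z,W=w).$$
Put $\sigma_z=2z-1$, $U_y=1\{Y\le y\}-\beta(y)D$ and $m_z=\mu_z-\beta\eta_z$. The usual influence function is
$$\psi_y=\frac1B\left[\frac{\sigma_Z\{U_y-m_Z(y,W)\}}{\pi_Z(S)}+m_1(y,W)-m_0(y,W)\right].$$

The adherence probabilities are $r_1=\eta_1$ and $r_0=1-\eta_0$. The complier probability is $\gamma=\eta_1-\eta_0\le\min(r_0,r_1)$. The **inert set** is
$$A=A_0\cup A_1,\qquad A_z=\{w:r_z(w)=0\}.$$
For a set $E$, let $\mathcal G_{P,E}$ be the centered Gaussian process with covariance $Q[\psi_y\psi_{y'}1\{W\notin E\}]$. Write $\mathcal G_P=\mathcal G_{P,\emptyset}$ and $\mathcal G^*_P=\mathcal G_{P,A}$, with kernels $\Omega$ and $\Omega^*$. Set $\psi_y^*=\psi_y1\{W\notin A\}$.

**Lemma 3.2.** For every measurable $E$, $\ \sup_y|Q[\psi_y1\{W\notin E\}]|\le 2P[\gamma1_E]/B$. The kernel $\Omega$ is that of BHOY, and
$$\Omega^*(y,y')=\Omega(y,y')-\frac1{B^2}\,\mathbb E\left[1_A(W)\,\frac{\mu_0(y\wedge y',W)-\mu_0(y,W)\mu_0(y',W)}{\pi_0(S)\pi_1(S)}\right].$$

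Thus $\Omega^*(y,y)<\Omega(y,y)$ exactly when $P\{W\in A,\ 0<\mu_0(y,W)<1\}>0$.

## 4 Estimation

Fix $L_n\to\infty$ with $L_n=n^{o(1)}$, for example $L_n=\log n$. Set
$$M=\lceil n/L_n\rceil,\qquad \tau=1/(\sqrt nL_n),$$
and let $K$ be the largest power of $2^d$ not exceeding $\sqrt n/L_n^2$. Divide the covariate cube in each stratum into $K$ equal dyadic *cells*.

**Algorithm 1 (Screened regression-adjusted estimator).**

1. Take the first $M$ units of each group as a *pilot*. Let $\hat Q^{sz}$ be the empirical law of the other units in group $(s,z)$, and put $\hat Q=\sum_{s,z}\hat p(s)\hat\pi_z(s)\hat Q^{sz}$.
2. For each cell $I$, let $N_z(I)$ count its pilot units with $Z=z$, and let $R_z(I)$ count those with $Z=D=z$. Let $\hat A_z$ be the union of the cells with $R_z(I)\le\tau N_z(I)$. Put $\hat A=\hat A_0\cup\hat A_1$ and $\hat\chi=1\{W\notin\hat A\}$.
3. From the pilot, fit $[0,1]$-valued functions $\hat\eta_z$ and $\hat\mu_z$, with $\hat\mu_z$ nondecreasing and right-continuous in $y$. The default is *cell averages* of $D$ and $1\{Y\le y\}$ in arm $z$, with zero in empty cells.
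4. Return $\hat\beta(y)=\hat Q[\hat\chi\,\Xi^Y_y]/\hat B$, where $\hat B=\hat Q[\hat\chi\,\Xi^D]$ and
$$\Xi^Y_y=\frac{\sigma_Z(1\{Y\le y\}-\hat\mu_Z)}{\hat\pi_Z}+\hat\mu_1-\hat\mu_0,\qquad \Xi^D=\frac{\sigma_Z(D-\hat\eta_Z)}{\hat\pi_Z}+\hat\eta_1-\hat\eta_0 .$$

If a group has at most $M$ units or $\hat B=0$, return zero. The screen has a finite-sample guarantee in terms of $q_z(E)=P[r_z1_E]$.

**Lemma 4.1 (Screening).** Take any law, any $\tau>0$, and any partition with $K$ cells per stratum. Suppose each pilot group is an i.i.d. sample of nonrandom size at least $M$. Then, for every nonrandom union of cells $G$,
$$\mathbb E\,q_z(\hat A_z)\le2\tau+2K/M,\qquad \mathbb E\,P(G\setminus\hat A_z)\le q_z(G)/\tau+\sqrt{K/M}.$$

With our tuning $K/M\le\tau$, so the discarded complier mass has expectation at most $8\tau$. Hence, along every sequence of laws,
$$P_n[\gamma1_{\hat A}]=o_p(n^{-1/2}).\tag{1}$$

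## 5 Asymptotic Properties

Let $d_{BL}$ be the bounded Lipschitz distance between laws on $\ell^\infty(\mathbb R)$. A *loss* is a function $\ell(f)=\ell_0(\sup_{y\in\mathcal Y}|f(y)|)$, where $\mathcal Y\subset\mathbb R$ is nonempty and $\ell_0\ge0$ is bounded, Lipschitz and nondecreasing.

**Assumption 5.1.** For $z=0,1$, $\ \sup_yP_n|\hat\mu_z(y,\cdot)-\mu_z(y,\cdot)|+P_n|\hat\eta_z-\eta_z|=o_p(1)$.

This assumption serves only to admit general learners. **For cell averages it holds at every fixed law**, and along every Hellinger-convergent sequence (Lemma A.5).

Call $P$ *flat* if each $r_z$ has a version with the following property: for $P$-almost every $(s,x)\in A_z$, there is $\alpha>d$ such that $r_z(s,x')=O(|x'-x|^\alpha)$ as $x'\to x$. This holds if each $A_z$ is open up to a $P$-null set. In particular, it holds if $X$ has finite support or $P(A)=0$.

**Theorem 5.2 (Asymptotic Distribution).** Suppose Assumptions 3.1 and 5.1 hold.

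(a) The $d_{BL}$ distance between the conditional laws of $\sqrt n(\hat\beta-\beta_{P_n})$ and $\mathcal G_{P_n,\hat A}$, given the pilot, is $o_p(1)$.

(b) For every loss, $\ \mathbb E\,\ell(\sqrt n(\hat\beta-\beta_{P_n}))\le\mathbb E\,\ell(\mathcal G_{P_n})+o(1)$.

(c) If $P\in\mathcal P$ is flat and $H(P_n,P)^2=o(\tau)$, then $\sqrt n(\hat\beta-\beta_{P_n})\rightsquigarrow\mathcal G^*_P$ in $\ell^\infty(\mathbb R)$.

Part (b) shows that the gain is not paid for by larger risk at nearby laws, as it is for Hodges' estimator. Confidence bands also remain valid (Appendix C).

Call an estimator *regular* at $P$ if its normalized error has the same finite-dimensional limits along all sequences with $H(P_n,P)=O(n^{-1/2})$. These include the local alternatives of every differentiable submodel. By (c), $\hat\beta$ with cell averages is regular at every flat law. Define the local risk
$$\mathcal R_n(\tilde\beta)=\sup_{P'\in\mathcal P:\,H(P',P)\le\rho_n}\mathbb E_{P'}\,\ell(\sqrt n(\tilde\beta-\beta_{P'})).$$

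**Theorem 5.3 (Semiparametric Efficiency Bound).** Let $P\in\mathcal P$ be arbitrary, let $\rho_n\to0$, and suppose Assumption 3.1 holds.

(a) For every loss,
$$\lim_n\inf_{\tilde\beta}\mathcal R_n(\tilde\beta)=\begin{cases}\mathbb E\,\ell(\mathcal G^*_P)&\text{if } n^{1/2}\rho_n\to\infty\text{ and }n^{1/4}\rho_n\to0,\\ \mathbb E\,\ell(\mathcal G_P)&\text{if } n^{1/4}\rho_n\to\infty.\end{cases}$$
Every finite-dimensional limit of a regular estimator is the corresponding law of $\mathcal G^*_P$ convolved with another law.

(b) With cell averages, $\hat\beta$ attains the second limit at every $P$. It attains the first if $P$ is flat and $L_n\sqrt n\rho_n^2\to0$.

The infimum in (a) allows estimators tailored to the center $P$. We now ask when one estimator can attain $\Omega^*$ throughout a model.

Put $k=\lceil\alpha\rceil-1$. Let $\|f\|_\alpha$ be the largest of the sup norms of the derivatives of $f$ of order at most $k$ and the $(\alpha-k)$-Hölder constants of those of order $k$. Let $\mathcal P(\alpha,\Lambda)$ consist of the laws in $\mathcal P$ for which $X$ has a Lebesgue density and, for all $y,s,z$,
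$$B,\ p(s)\ge1/\Lambda,\qquad\|\eta_z(s,\cdot)\|_\alpha,\ \|\mu_z(y,s,\cdot)\|_\alpha\le\Lambda .$$
Call $\tilde\beta$ *uniformly efficient at smoothness $\alpha$* if, for every loss and every $\Lambda$,
$$\limsup_n\sup_{P\in\mathcal P(\alpha,\Lambda)}\big\{\mathbb E_P\,\ell(\sqrt n(\tilde\beta-\beta_P))-\mathbb E\,\ell(\mathcal G_P^*)\big\}\le0 .$$
Call it *pointwise efficient* if this holds with the supremum outside the limit.

**Theorem 5.4 (Smoothness Threshold).** Let $\alpha>0$ and suppose Assumption 3.1 holds.

(a) A uniformly efficient estimator exists if and only if $\alpha>d$. With cell averages, $\hat\beta$ is uniformly efficient for all $\alpha>d$ at once.

(b) A pointwise efficient estimator exists if and only if $\alpha\ge d$.

(c) Let $\alpha\le d$ and $\delta>0$. There is $\Lambda$ such that, for every estimator sequence, some laws $P_n\in\mathcal P(\alpha,\Lambda)$ satisfy $\Omega^*_{P_n}(0,0)\le\delta$ and
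$$\limsup_n\ \mathbb P_{P_n}\{\sqrt n|\tilde\beta(0)-\beta_{P_n}(0)|\ge1/400\}\ge1/3 .$$
If $\alpha<d$, the law can be chosen not to depend on $n$.

## 6 An Example

Take one stratum, $\pi_1=1/2$, and $X$ uniform on $[0,1]$. Units with $X\le\kappa$ are compliers with probability $c>0$, and all other units are never-takers. Both potential outcomes have distribution function $F$ and are independent of $X$ and the compliance type. This law is flat, and
$$\Omega(y,y)=\frac{4F(y)\{1-F(y)\}}{c^2\kappa^2},\qquad\Omega^*=\kappa\,\Omega .$$
For $\kappa=1/4$, the asymptotic confidence bands are half as wide as those based on BHOY's estimator. The procedure is not told that an inert region exists.

The example satisfies the hypothesis of BHOY's Theorem 5.3(a), so that statement needs an additional condition. Its proof varies the outcome laws of the two arms freely. On $A$, the exclusion restriction ties them together to first order.

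## 7 Conclusion

Screening on adherence never increases the first-order risk of regression adjustment for the LDTE. It attains a smaller efficiency bound whenever Hölder smoothness allows any estimator to do so uniformly.

There are limitations. At a fixed law, the gain requires an inert set of positive probability. The comparisons are asymptotic, and we report no simulations. Dyadic cells are crude in high dimension, although Theorem 5.2(a) and (b) hold for any nonrandom partition of the same size. We do not compute the minimax risk at radii of exact order $n^{-1/4}$. The estimator used at $\alpha=d$ is a variant of Algorithm 1 for which we claim only pointwise efficiency.

# Appendix

## A Definitions and Auxiliary Results

Constants $C$ do not depend on $n$. We often omit the index $n$ on population quantities, and use outer expectations where needed. Put
$$\mathcal D=(S_i,Z_i)_{i\le n},\qquad Q^{sz}=Q(\cdot\mid S=s,Z=z),\qquad\tilde Q=\sum_{s,z}\hat p(s)\hat\pi_z(s)Q^{sz}.$$
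Given $\mathcal D$, the $O_i$ are independent with laws $Q^{S_iZ_i}$. We may therefore draw an i.i.d. sequence from each $Q^{sz}$, independently of $\mathcal D$, and give its $j$th term to the $j$th unit of the group. With probability tending to one, the pilot consists of the first $M$ terms of each sequence. These terms are independent of $\mathcal D$ and of the remaining terms.

**Definition A.1.** A family $\{f_y\}_{y\in\mathbb R}$ is of *monotone type* with constant $c$ if $f_y=\sum_{j\le c}a_j(y)g_{j,y}$. Here $|a_j|\le c$, each $g_{j,y}$ is $[0,1]$-valued and nondecreasing in $y$, and both are right-continuous in $y$.

The families $\{\psi_y1\{W\notin E\}\}$ and their conditional expectations have this form with a common constant. Sequences of families below always have a common constant. Let $\mathbb G_N$ denote the empirical process of $N$ i.i.d. observations.

**Lemma A.2.** Let $Q$ be any probability law.

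(a) Let $\mathcal F$ consist of members of monotone-type families $f,f'$, or of their pairwise differences or products, with $L^2(Q)$ norms at most $\delta$. With $l_\delta=\log(2+1/\delta)$,
$$\mathbb E\sup_{g\in\mathcal F}|\mathbb G_Ng|\le C\delta\sqrt{l_\delta}+Cl_\delta/\sqrt N .$$
The bound holds without the last term for centered Gaussian processes with covariance $Q[gg']$ or $\operatorname{Cov}_Q(g,g')$.

(b) Along any sequence of laws and monotone-type families with $N\to\infty$, the process $\mathbb G_Nf_y$ is within $o(1)$ in $d_{BL}$ of the centered Gaussian process with the same covariance.

(c) Two sequences of Gaussian processes as in (a), indexed by $y$, are within $o(1)$ in $d_{BL}$ if their kernels differ by $o(1)$ uniformly.

*Proof.* Split $\mathbb R$ into $O(\epsilon^{-2})$ intervals $[u,v)$ on each of which $y\mapsto Qg_{j,y}$ increases by at most $\epsilon^2$. The brackets $[g_{j,u},g_{j,v-}]$ have $L^2(Q)$ size at most $\epsilon$. Discretizing the coefficients gives bracketing numbers at most $(C/\epsilon)^C$ for $\mathcal F$, uniformly in $Q$.

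For a uniformly bounded class with bracketing integral $J(\delta)$, Lemma 19.36 of van der Vaart (1998) bounds the expected supremum by $C\{J(\delta)+J(\delta)^2/(\delta^2\sqrt N)\}$. Dudley's inequality gives $CJ(\delta)$ in the Gaussian case. This proves (a).

For (b) and (c), partition the index set into boundedly many sets of $L^2$ diameter at most $\delta$, using a common refinement in (c). Replace each process by its value at one point of each set. By (a), this costs at most $C\delta\sqrt{l_\delta}+o(1)$. Every subsequence has a further subsequence on which the resulting vectors have fixed dimension and convergent covariances. Their limits then agree, by the Lindeberg theorem in case (b). Let $\delta\to0$. ∎

**Lemma A.3.** Suppose Assumption 3.1 holds and $0\le M=o(n)$. Let $g=g_n$ be nonrandom monotone-type families with $Q^{s0}g_y=Q^{s1}g_y=:\bar g_y(s)$. Then $\sqrt n(\hat Q-Q)g_y$ is within $o(1)$ in $d_{BL}$ of the centered Gaussian process with kernel $\operatorname{Cov}_Q(g_y,g_{y'})$.

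*Proof.* We have
$$\sqrt n(\hat Q-Q)g_y=\sqrt n(\hat Q-\tilde Q)g_y+\sqrt n\sum_s\{\hat p(s)-p(s)\}\bar g_y(s).\tag{2}$$
Given $\mathcal D$, the first term is a sum of independent empirical processes with coefficients $\sqrt{p(s)\pi_z(s)}+o_p(1)$. By Lemma A.2, its conditional law is within $o_p(1)$ of a Gaussian law with kernel $\sum_{s,z}p(s)\pi_z(s)\operatorname{Cov}_{Q^{sz}}(g_y,g_{y'})$. This law does not depend on $\mathcal D$.

The second term is a function of $\mathcal D$ and is an empirical process in the i.i.d. labels $S_i$. So (2) is approximated by a sum of two independent Gaussian processes. Their kernels add to $\operatorname{Cov}_Q$ by the law of total covariance. ∎

**Lemma A.4.** For all measurable $E$ and all $y$,
$$q'_z(E)\le C\{q_z(E)+H(P,P')^2\},\qquad P|\mu'_z(y,\cdot)-\mu_z(y,\cdot)|+P|\eta'_z-\eta_z|\le CH(P,P').$$
If $P$ is fixed and $H(P,P')\to0$, then $B'\to B$, $\|\beta'-\beta\|_\infty\to0$ and $\sup_y\|\psi'_y-\psi_y\|_{L^2(Q)}\to0$.

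*Proof.* Up to constant factors, $q_z(E)$ is $Q(W\in E,Z=D=z)$. The square roots of the probabilities of any event under $Q$ and $Q'$ differ by at most $H$. This gives the first bound.

Let $g,g'$ be the regressions on $W$ in arm $z$ of a $[0,1]$-valued $f(D,Y)$, and put $\varsigma=\operatorname{sign}(g'-g)$. Then
$$P[\pi_z|g'-g|]=(P-P')[\pi_z\varsigma g']+(Q'-Q)[1\{Z=z\}\varsigma f]\le2\|Q'-Q\|_1\le4H .$$
The rest follows from $B=P[\eta_1-\eta_0]$, $B\beta=P[\mu_1-\mu_0]$ and boundedness. ∎

**Lemma A.5.** Cell averages satisfy Assumption 5.1 if $H(P_n,P)\to0$ for some $P\in\mathcal P$, or if all $P_n$ lie in one class $\mathcal P(\alpha,\Lambda)$. This remains true for pilot groups larger than $M$.

*Proof.* Let $g$ be $\eta_z$ or $\mu_z(y,\cdot)$, and let $\Pi g$ be its cellwise mean under $P_n$. If a cell has probability $p_I$ within its stratum, then $\mathbb E[1/(N_z(I)+1)]\le1/(Mp_I)$. The mean absolute error in that cell is therefore at most $\sqrt{2/(Mp_I)}$. Summing gives $\mathbb E\,P_n|\hat g-\Pi g|\le\sqrt{2K/M}$.

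For continuous $u$, the bias $P_n|\Pi g-g|$ is at most $2P_n|g-u|$ plus the largest oscillation of $u$ on a cell. In the Hölder case take $u=g$. In the other case, the regressions under $P$ are totally bounded in $L^1(P)$. Finitely many continuous functions thus approximate them all to within $\epsilon$, and Lemma A.4 transfers this to $P_n$.

Hence the expected errors vanish uniformly in $y$, including at left limits and at $\pm\infty$. Cover $\mathbb R$ by $O(1/\epsilon)$ intervals whose brackets for $\mu_z$ have $L^1(P_n)$ size at most $\epsilon$. By monotonicity, the error inside an interval is at most $\epsilon$ plus the two endpoint errors. This moves the supremum inside the expectation. ∎

Finally, if $E\subset E'$, then $\mathcal G_{P,E}$ is distributed as $\mathcal G_{P,E'}$ plus an independent process. By Anderson's inequality, shifting a centered Gaussian law cannot increase the probability of a symmetric convex set. Therefore
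$$\mathbb E\,\ell(\mathcal G_{P,E'})\le\mathbb E\,\ell(\mathcal G_{P,E}).\tag{3}$$

## B Proofs

### B.1 Proof of Lemma 3.2

We have
$$(m_1-m_0)(y,W)=\mathbb E\big[(1\{Y(1)\le y\}-1\{Y(0)\le y\}-\beta(y))(D(1)-D(0))\mid W\big].$$
This has mean zero and absolute value at most $2\gamma$. It equals $B\,Q[\psi_y\mid W,Z]$, which gives the first claim.

Given $S$ and $Z=z$, the variable $B\psi_y$ has mean $\xi_i(y)$ and centered part $\sigma_z\phi_i(y,z)$ in BHOY's notation. Total covariance gives their kernel.

On $A$ we have $\mu_0=\mu_1$, and $D$ is a function of $W$. There $B\psi_y=\sigma_Z(1\{Y\le y\}-\mu_0)/\pi_Z$. The formula follows from $1/\pi_0+1/\pi_1=1/(\pi_0\pi_1)$. ∎

### B.2 Proof of Lemma 4.1

It suffices to work within one stratum and then average with weights $p(s)$. Let $N\ge M$ be the pilot size in arm $z$.

For a union of cells $G$, the count $R_z(G)$ is binomial with parameters $N$ and $q_z(G)$. Since $1-e^{-1}>1/2$, we have $\mathbb E\exp\{Nq_z(G)/2-R_z(G)\}\le1$. There are $2^K$ unions, so Jensen's inequality gives
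$$\mathbb E\max_G\{Nq_z(G)/2-R_z(G)\}\le K\log2 .$$
The first bound follows because $R_z(\hat A_z)\le\tau N$.

Cells outside $\hat A_z$ satisfy $N_z(I)<R_z(I)/\tau$. Hence
$$P(G\setminus\hat A_z)\le\frac{R_z(G)}{\tau N}+\sum_I\Big|\frac{N_z(I)}N-P(I)\Big| .$$
The last sum has expectation at most $\sum_I\sqrt{P(I)/N}\le\sqrt{K/N}$. ∎

### B.3 Proof of Theorem 5.2

Steps 1 and 2 apply to any set $\hat A$ that is determined by the pilot and satisfies (1).

**Step 1: linear expansion.** Put $\hat f_y=\hat\chi(\Xi^Y_y-\beta(y)\Xi^D)$ and $f_y=B\hat\chi\psi_y$. Then $\hat B(\hat\beta-\beta)(y)=\hat Q\hat f_y$. Within a stratum, $W$ has the same law in both arms. The fitted regressions therefore cancel, and
$$\tilde Q\hat f_y=\sum_s\hat p(s)P_n[\hat\chi(m_1-m_0)\mid S=s]=\tilde Qf_y .$$
By Assumptions 3.1 and 5.1, $\sup_y\|\hat f_y-f_y\|_{L^2(Q^{sz})}=o_p(1)$. Apply Lemma A.2(a) given $\mathcal D$ and the pilot. It yields $\sup_y|\hat Q(\hat f_y-f_y)|=o_p(n^{-1/2})$. Likewise, by (1),
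$$\hat B=\sum_s\hat p(s)P_n[\hat\chi\gamma\mid S=s]+O_p(n^{-1/2})=B+o_p(1).$$
Lemma 3.2 and (1) give $\sup_y|Q[\hat\chi\psi_y]|=o_p(n^{-1/2})$. Both terms in (2) are $O_p(1)$ for $g=\hat\chi\psi$. Thus, uniformly in $y$,
$$\sqrt n(\hat\beta-\beta)(y)=\sqrt n(\hat Q-Q)[\hat\chi\psi_y]+o_p(1).\tag{4}$$
This step is valid for any pilot selected by $\mathcal D$ that leaves groups of size of order $n$.

**Step 2: parts (a) and (b).** Lemma A.3 holds along every sequence of families, and hence uniformly over them. Apply it to $\hat\chi\psi$ given the pilot. The resulting kernel differs from that of $\mathcal G_{P_n,\hat A}$ by $Q[\hat\chi\psi_y]Q[\hat\chi\psi_{y'}]=o_p(1)$. Lemma A.2(c) gives (a), and (3) then gives (b).

**Step 3: part (c).** In this step $r_z$, $q_z$ and $A_z$ refer to $P$. Let $G_n$ be the union of the cells on which $r_z\le\tau/L_n$ throughout. Cells have diameter $n^{-1/(2d)+o(1)}$, and $\tau/L_n=n^{-1/2-o(1)}$. By flatness, almost every point of $A_z$ eventually lies in $G_n$.

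By Lemma A.4, the adherence mass of $G_n$ under $P_n$ is at most $C\{\tau/L_n+H(P_n,P)^2\}=o(\tau)$. Lemma 4.1 and $\|Q_n-Q\|_1\to0$ then give $P(A_z\setminus\hat A_z)=o_p(1)$.

Conversely, the same two lemmas give $q_z(\hat A_z)=o_p(1)$. For every $\epsilon>0$,
$$P(\hat A_z\setminus A_z)\le P(0<r_z<\epsilon)+q_z(\hat A_z)/\epsilon .\tag{5}$$
So $P(\hat A\triangle A)=o_p(1)$. By Lemma A.4, the kernel of $\mathcal G_{P_n,\hat A}$ converges uniformly in probability to $\Omega^*$. Part (a) and Lemma A.2(c) finish the proof. ∎

### B.4 Proof of Theorem 5.3

**Step 1: upper bounds.** Take any sequence $P_n$ in the balls and use cell averages. Theorem 5.2(b), with Lemmas A.2(c), A.4 and A.5, gives $\limsup\mathcal R_n(\hat\beta)\le\mathbb E\,\ell(\mathcal G_P)$. If $P$ is flat and $\rho_n^2=o(\tau)$, Theorem 5.2(c) gives the limit $\mathbb E\,\ell(\mathcal G^*_P)$.

For arbitrary $P$ and $n^{1/4}\rho_n\to0$, replace $\hat A$ by the inert set of the center $P$. By Lemma A.4, its complier mass under $P_n$ is $O(\rho_n^2)$. So (1) holds, and Steps 1 and 2 of B.3 give the limit $\mathcal G^*_P$. It remains to prove the lower bounds.

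**Step 2: making room for perturbations.** Let $Q_z(\cdot\mid w)$ be the law of $(D,Y)$ in arm $z$. Two such kernels arise from a law without defiers exactly when, almost surely,
$$Q_{1-z}(D=z,Y\in\cdot\mid w)\le Q_z(D=z,Y\in\cdot\mid w),\qquad z=0,1\tag{6}$$
(Imbens and Rubin, 1997; Kitagawa, 2015). Indeed, the left sides describe never-takers and always-takers. The two differences have equal mass and describe $Y(0)$ and $Y(1)$ for compliers.

Let $\nu_z(\cdot\mid w)$ be $Q_z(\cdot\mid w,D=z)$ if $r_z(w)>0$, and the point mass at $(z,0)$ otherwise. For $w$ in a set $E_n$, replace each $Q_z$ by $(1-t_n)Q_z+t_n\nu_z$. On $E_n$, inequality (6) now holds with the right side multiplied by $1-t_n$. Call the resulting law $P_{n,0}$.

In arm $z$, the conditional squared Hellinger distance is at most $2t_n$ by the $L^1$ bound. It is also at most $t_n^2/r_z(w)$ by the $\chi^2$ bound. We use two choices.

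- If $\sqrt n\rho_n\to\infty$, take $\epsilon_n=1/(\sqrt n\rho_n)$, $E_n=\{\min(r_0,r_1)\ge\epsilon_n\}$ and $t_n=\rho_n\sqrt{\epsilon_n}/2$. Then $1_{E_n}\to1_{A^c}$. Put $\bar\psi=\psi^*$.
- If $n^{1/4}\rho_n\to\infty$, take $E_n$ to be the whole space and $t_n=\rho_n^2/8$. Put $\bar\psi=\psi$.

In both cases $H(P_{n,0},P)\le\rho_n/2$ and $\sqrt nt_n\to\infty$.

**Step 3: a locally asymptotically normal submodel.** Fix $y_1,\dots,y_k$. Let $\mathcal T$ be the span of the $\bar\psi_{y_j}$ in $L^2(Q)$. Write $g\in\mathcal T$ as $\sum_jc_j\bar\psi_{y_j}$, using a fixed basis chosen among them. With all quantities computed under $P_{n,0}$, put
$$u_n=\sum_jc_j\frac{(m_1-m_0)(y_j,W)}B,\qquad v_n=1_{E_n}(W)\sum_jc_j\frac{\sigma_Z\{U_{y_j}-m_Z(y_j,W)\}}{B\,\pi_Z(S)} .$$
These functions are uniformly bounded. Under $P_{n,0}$, the first has mean zero and the second has mean zero given $(W,Z)$. By Lemma A.4, and because $m_1=m_0$ on $A$ under $P$, we have $u_n+v_n\to g$ in $L^2(Q)$.

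Multiply the law of $W$ by $1+u_n/\sqrt n$ and the two kernels by $1+v_n/\sqrt n$. Inequality (6) is preserved once $t_n\ge2\|v_n\|_\infty/\sqrt n$. For large $n$ this defines a law $P_{n,g}\in\mathcal P$ within distance $\rho_n/2+O(n^{-1/2})\le\rho_n$ of $P$.

The assignment rule cancels from the likelihood ratio of the data. The log likelihood ratio against $P_{n,0}$ is
$$\frac1{\sqrt n}\sum_i(u_n+v_n)(O_i)-\frac1{2n}\sum_i(u_n^2+v_n^2)(O_i)+O(n^{-1/2}).$$
The first term is linear in $g$ and converges to $N(0,Qg^2)$ by Lemma A.3 with $M=0$. The second converges in probability to $-Qg^2/2$, by the law of large numbers within groups and the orthogonality of $u_n$ and $v_n$.

Expanding the tilted means of $U_y$ in the two arms gives
$$\sqrt n\{\beta_{P_{n,g}}(y)-\beta_{P_{n,0}}(y)\}\to Q[\psi_yg]=Q[\bar\psi_yg].$$

**Step 4: conclusion.** We use the Hájek–Le Cam theorems (van der Vaart and Wellner, 1996, Theorems 3.11.2 and 3.11.5). For experiments indexed by a linear space with the two expansions of Step 3, they give the following, where $\mathcal N=N(0,(Q\bar\psi_{y_i}\bar\psi_{y_j})_{ij})$.

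- For any estimator sequence and any bounded continuous subconvex loss, the supremum over finite subsets of $\mathcal T$ of the lower limit of the maximal risk is at least the expected loss under $\mathcal N$.
- Any limit law of the normalized error that is common to all $g\in\mathcal T$ is a convolution of $\mathcal N$ with another law.

Apply the first statement to $\ell_0(\max_j|f(y_j)|)$ with $y_j\in\mathcal Y$. Letting these points increase to a countable separating set for the Gaussian process proves both lower bounds.

For a regular estimator, convergence at $y_1,\dots,y_k$ is uniform on balls of radius $c/\sqrt n$ for each fixed $c$. By diagonalization, it is uniform for some radius $\rho_n\to0$ with $\sqrt n\rho_n\to\infty$. The second statement then applies with $\bar\psi=\psi^*$. ∎

### B.5 Proof of Theorem 5.4

**Step 1: behavior near the inert set.** The gradient of a $C^1$ function vanishes Lebesgue-almost everywhere on its zero set. Iterating, all derivatives of $r_z(s,\cdot)$ of order at most $\lceil\alpha\rceil-1$ vanish on a subset $A_z^\circ$ of $A_z$ of full Lebesgue measure. Since $X$ has a density, $P(A_z\setminus A_z^\circ)=0$. Taylor's theorem gives, within each stratum,
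$$r_z(s,x')\le C\Lambda\operatorname{dist}(x',A_z^\circ)^\alpha.\tag{7}$$

**Step 2: uniform efficiency for $\alpha>d$.** Let $P_n\in\mathcal P(\alpha,\Lambda)$, and let $G_n$ be the union of the cells meeting $A_z^\circ$. By (7), $q_z(G_n)\le C\Lambda K^{-\alpha/d}=o(\tau)$. Lemma 4.1 gives $P_n(A\setminus\hat A)=o_p(1)$.

By Lemma A.2(c), $\mathcal G_{P_n,\hat A}$ is within $o_p(1)$ of $\mathcal G_{P_n,\hat A\cup A}$. By (3), the latter has expected loss at most $\mathbb E\,\ell(\mathcal G^*_{P_n})$. Now apply Lemma A.5 and Theorem 5.2(a).

**Step 3: pointwise efficiency for $\alpha=d$.** Fix $P$. At each Lebesgue density point $x$ of $A_z^\circ$, we have $\operatorname{dist}(x',A_z^\circ)=o(|x'-x|)$. So (7) gives $r_z(s,x')=o(|x'-x|^d)$ there.

Use half of each group as the pilot, with the same cell averages as before. For dyadic $\lambda\in[n^{-1/4},1]$, form a screen $\hat A(\lambda)$ with threshold $\lambda/\sqrt n$. Its number of cells is the largest power of $2^d$ not exceeding $\lambda\sqrt n$. Choose $\hat\lambda$ to maximize $\hat P(\hat A(\lambda))-\lambda$, where $\hat P$ is the pilot's empirical law of $W$.

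We apply Lemma 4.1 given $\mathcal D$ and obtain three facts.

- The variable $T_n=\sum_{\lambda,z}\sqrt{n/\lambda}\,q_z(\hat A_z(\lambda))$ is $O_p(1)$, because $\sum_\lambda\sqrt\lambda$ is bounded. By (5), $\max_\lambda P(\hat A(\lambda)\setminus A)=o_p(1)$.
- For fixed $\lambda$ and $\epsilon$, almost every point of $A_z$ eventually lies in a cell on which $r_z\le\epsilon\lambda/\sqrt n$. Letting $\epsilon\to0$ gives $P(A\setminus\hat A(\lambda))=o_p(1)$.
- All screens are unions of the finest cells, of which there are at most $\sqrt n$ per stratum. As in B.2, $\max_\lambda|(\hat P-P)(\hat A(\lambda))|=o_p(1)$.

Comparing $\hat\lambda$ with a fixed $\lambda$ gives $\hat\lambda+P(A\setminus\hat A(\hat\lambda))\le\lambda+o_p(1)$. Hence $\hat\lambda=o_p(1)$ and $P(\hat A(\hat\lambda)\triangle A)=o_p(1)$. The discarded complier mass is at most $T_n\sqrt{\hat\lambda/n}$, so (1) holds.

Expansion (4) therefore applies. By (2) and Lemma A.2(a), we may replace $\hat\chi\psi$ there by $\psi^*$. Now exchange the two halves and average the two estimators. The average of the two measures $\hat Q$ is within $O_p(1/n)$ of the full empirical measure in total variation. The normalized error is thus $n^{-1/2}\sum_i\psi^*_y(O_i)+o_p(1)$, uniformly in $y$. It converges to $\mathcal G^*_P$ by Lemma A.3.

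**Step 4: hiding compliers.** Let $P\in\mathcal P$ have outcomes in $\{0,1\}$, with $X$ uniform and independent of $S$. Let $V$ be a finite union of dyadic cubes with volume $|V|\ge1/4$. Suppose that on $V$ everyone is a never-taker and $Y(0)$ is a fair coin.

Fix $\epsilon\in(0,1/8]$ and put $a=1/(8\epsilon\sqrt n)$. Let $h$ be the largest power of $1/2$ with $nah^d\le\epsilon$. For large $n$, tile $V$ by cubes $I_j$ of side $h$. Fix a smooth $\varphi$ with compact support in $(0,1)^d$, with $0\le\varphi\le1$ and $\int\varphi=1/2$. Let $\varphi_j$ be its copy on $I_j$, obtained by rescaling the argument.

For flags $\zeta_j\in\{0,1\}$ and $\theta\in\{0,1\}$, define $P_{\zeta,\theta}$ as follows. A unit at $x$ is replaced, with probability $\Gamma(x)=a\sum_j\zeta_j\varphi_j(x)$, by a complier whose $Y(1)$ is a fair coin. This complier's $Y(0)$ is a fair coin if $\theta=0$ and equals $1$ if $\theta=1$.

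The replacement adds $\Gamma$ to $\eta_1$ and subtracts $\theta\Gamma/2$ from $\mu_0(y,\cdot)$ for $y\in[0,1)$. The other regressions are unchanged. Since $h^d>2^{-d}\epsilon/(na)$,
$$\|\Gamma\|_\alpha\le Cah^{-\alpha}\le C\epsilon^{-3}h^{d-\alpha}.\tag{8}$$

*Claim.* For all large $n$ and every estimator, some $(\zeta,\theta)$ has flagged volume at most $2\epsilon$ and
$$\mathbb P_{P_{\zeta,\theta}}\{\sqrt n|\tilde\beta(0)-\beta_{P_{\zeta,\theta}}(0)|\ge1/300\}\ge1/3.\tag{9}$$

To prove the claim, draw the flags independently with mean $\epsilon$. Let $\mathbb M_\theta$ be the resulting law of the data. Condition on all the data except the outcomes of arm-0 units in $V$. The joint law of this information and the flags does not depend on $\theta$.

Given this information, the flags are independent, with means $e_j$ determined by the arm-1 data. Moreover $e_j\le\epsilon$ unless $I_j$ contains a treated unit. The likelihood ratio of the remaining outcomes is
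$$\prod_j\Big[1-e_j+e_j\prod_{i:Z_i=0,\,X_i\in I_j}\{1+a\varphi_j(X_i)(2Y_i-1)\}\Big].$$
Let $N_j$ count the arm-0 units in $I_j$. Under $\theta=0$, the $j$th factor has second moment at most $1+e_j^2\{(1+a^2)^{N_j}-1\}$.

Given $\mathcal D$, the variables $e_j$ and $N_j$ are independent, and
$$\mathbb E[e_j^2\mid\mathcal D]\le\epsilon^2+\epsilon nah^d\le2\epsilon^2,\qquad\mathbb E[(1+a^2)^{N_j}-1\mid\mathcal D]\le e^{na^2h^d}-1\le2na^2h^d .$$
There are at most $h^{-d}$ cubes. Kullback–Leibler divergence is at most the logarithm of the second moment of the likelihood ratio. Therefore
$$\mathrm{KL}(\mathbb M_1\|\mathbb M_0)\le4n\epsilon^2a^2=1/16 .$$
By Pinsker's inequality, the total variation distance is below $1/5$.

The mass $\omega=\int\Gamma$ has mean $\bar\omega=|V|/(16\sqrt n)$, and $\omega=\bar\omega+o_p(n^{-1/2})$ because the number of cubes diverges. Hence
$$\beta_{P_{\zeta,\theta}}(0)=\frac{B\beta_P(0)+\theta\omega/2}{B+\omega}=b_\theta+o_p(n^{-1/2}),$$
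where $b_\theta$ is the same ratio at $\bar\omega$. We have $b_1-b_0\ge\bar\omega/2\ge1/(128\sqrt n)$.

So for at least one $\theta$, the event $\sqrt n|\tilde\beta(0)-b_\theta|\ge1/256$ has $\mathbb M_\theta$-probability at least $2/5$. Discard the flag vectors whose volume exceeds $2\epsilon$, or for which $\sqrt n|\beta_{P_{\zeta,\theta}}(0)-b_\theta|>1/256-1/300$. They have prior probability $o(1)$, and (9) follows.

**Step 5: part (c).** Define $P^{(0)}$ with $S$ and $X$ independent and uniform, and with no always-takers. Let $\gamma$ be smooth, equal to $1$ for $x_1\le1/8$ and to $0$ for $x_1\ge1/4$. Let $Y(0)=Y(1)\in\{0,1\}$ be independent of compliance type and $S$ given $X$. Its probability of being zero is smooth, equal to $0$ for $x_1\le1/4$ and to $1/2$ for $x_1\ge1/2$. Take $V=\{x_1\ge1/2\}$.

Suppose this law is modified as in Step 4 on a flagged set $F$. Then $B\ge1/8$ and $|\beta(0)|\le8|F|$. At non-inert points outside $F$ we have $Y=1$, so $|\psi_0|\le C|\beta(0)|$ there. On $F$ we have $|\psi_0|\le C$. Hence $\Omega^*(0,0)\le C|F|$, which is at most $\delta$ if $|F|\le2\epsilon$ and $\epsilon$ is small.

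For $\alpha\le d$, apply the claim once for each large $n$. By (8), all the resulting laws lie in one class $\mathcal P(\alpha,\Lambda)$.

For $\alpha<d$, apply it repeatedly. At stage $k$, use the law $P^{(k-1)}$, the still unflagged part of $V$, and $\epsilon_k=2^{-k}\epsilon$. The total flagged volume never exceeds $2\epsilon\le1/4$, so the claim remains applicable. By (8), we can choose $n_k>n_{k-1}$ so large that (9) holds for the resulting law $P^{(k)}$ and
$$\|\Gamma_k\|_\alpha\le2^{-k},\qquad a_k\le2^{-k}/n_{k-1},$$
where $n_0=1$. The modifications are on disjoint sets and define a law $P^{(\infty)}\in\mathcal P(\alpha,\Lambda)$.

Its total variation distance from $P^{(k)}$ is at most $\sum_{l>k}a_l\le2^{-k}/n_k$. So the two laws of a sample of size $n_k$ differ by $o(1)$, and the two values of $\beta(0)$ differ by $o(1/n_k)$. Thus (9) gives (c) at the single law $P^{(\infty)}$.

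Finally, take $\ell(f)=\min(400|f(0)|,1)$. At the laws in (c), the upper limit of the risk is at least $1/3$, while $\mathbb E\,\ell(\mathcal G^*)\le400\sqrt\delta$. Taking $\delta$ small proves the necessity claims in (a) and (b). ∎

## C Inference

Let $\hat\psi_y=\hat\chi(\Xi^Y_y-\hat\beta(y)\Xi^D)/\hat B$, and let $w_i$ be the weight of observation $i$ in $\hat Q$. With independent standard normal multipliers $\xi_i$, put $\hat{\mathcal G}(y)=\sum_i\sqrt{w_i}\,\xi_i\hat\psi_y(O_i)$. For $\kappa\in(0,1)$, let $\hat c$ be the conditional $(1-\kappa)$-quantile of $\sup_{\mathcal Y}|\hat{\mathcal G}|$.

**Proposition C.1.** Suppose Assumptions 3.1 and 5.1 hold. Suppose also that $\sup_{y\in\mathcal Y}Q[\hat\chi\psi_y^2]$ exceeds a positive constant with probability tending to one. Then the band $\hat\beta\pm\hat c/\sqrt n$ covers $\beta_{P_n}$ on all of $\mathcal Y$ with probability tending to $1-\kappa$. Flatness is not required.

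*Proof.* By B.3, $\sup_y\|\hat\psi_y-\hat f_y/B\|_\infty=o_p(1)$. Apply Lemma A.2(a) to the products $\hat f_y\hat f_{y'}$. Since $\|\tilde Q-Q\|_1=o_p(1)$ and $\hat f-f\to0$ in $L^2$, we get $\hat Q[\hat\psi_y\hat\psi_{y'}]=Q[\hat\chi\psi_y\psi_{y'}]+o_p(1)$ uniformly. By Lemma A.2(c), the conditional law of $\hat{\mathcal G}$ is within $o_p(1)$ of that of $\mathcal G_{P_n,\hat A}$.

Let $F$ be the distribution function of $\sup_{\mathcal Y}|\mathcal G_{P_n,\hat A}|$ given the pilot. The variance condition gives $F(t)\le Ct$. For fixed $t>0$, split the process into its values on a net of bounded size and a remainder with expected supremum at most $t/4$. Symmetric convex events are positively correlated under a centered Gaussian law (Royen, 2014). Hence $F(t)\ge c(t)>0$, uniformly.

Gaussian measures are log-concave, so $\log F$ is concave. Its slope on $[2t,\infty)$ is therefore at most $t^{-1}\log(1/c(t))$. It follows that the functions $F$ are uniformly equicontinuous.

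The bounded Lipschitz approximations for the statistic and the multiplier process thus imply uniform approximations of their distribution functions by $F$. For each small $\epsilon>0$, with probability tending to one, $\hat c$ lies between the $(1-\kappa-\epsilon)$- and $(1-\kappa+\epsilon)$-quantiles of $F$. These quantiles depend only on the pilot, so Theorem 5.2(a) gives the claim. ∎
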